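\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Exact Minimax Risk of Heterogeneous Treatment Effect Estimation in a Partially Linear Model with Arbitrary Bounded Nuisance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform guarantees for estimators of the conditional average treatment effect (CATE) usually rest on regularity of the baseline outcome or of the propensity score.
This study shows that neither needs any regularity in the partially linear model with a binary treatment and independent errors.
Let the baseline be an arbitrary function bounded by $B$, and let the propensity score be an arbitrary unknown function with values in $[\eta,1-\eta]$.
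For Gaussian errors, we prove that the minimax root mean squared error of the CATE is
\[
(1+o(1))\,\frac{2B}{\pi}\,\log\frac{1-\eta}{\eta}\cdot\frac{\log\log n}{\log n}.
\]
The formula is the same for constant effects and for H\"older and other nonparametric classes of effects, in any dimension.
The same rate is attainable when the error distribution is unknown, even if it has no moments, and uniform consistency holds for every class of effects with finite fat-shattering dimension.
We also construct a prior that ignores the propensity score and whose posterior for the CATE contracts uniformly at the minimax rate.
\end{abstract}

\section{Introduction}
Causal inference from observational data has to separate the effect of a treatment from the differences between the individuals who receive it and those who do not.
Under strong ignorability, these differences are described by two nuisance functions of the covariates $X$: the baseline outcome $f$ and the propensity score $g$.
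The conditional average treatment effect (CATE) $\theta$ is then identified, but identification alone gives no bound on the estimation error.

Horii \cite{horii} proposed to estimate the CATE in the partially linear model $Y=\theta(X)T+f(X)+\varepsilon$, with Gaussian errors and Gaussian process priors on $\theta$ and $f$.
That paper proves posterior consistency for the joint density when both functions lie in the reproducing kernel Hilbert space (RKHS) of a smooth kernel.
It leaves open the minimax rate and its dependence on the function classes.
It also points out two differences from double machine learning (DML) \cite{dml}: the propensity score is not modeled, and an assumption is made on the error distribution.
We ask how much this assumption is worth.

Existing theory suggests that it is worth little.
The curse of dimensionality appropriate (CODA) theory of Robins and Ritov \cite{rr} describes high-dimensional covariates by dropping all smoothness of $f$ and $g$.
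For binary outcomes, it shows that no estimator is then uniformly consistent if $g$ is unknown.
It concludes that Bayesian methods which ignore $g$ fail even if $g$ is known \cite{rr,coda}.
In agreement with this, the exponents of the known minimax rates for the CATE tend to zero with the smoothness of the nuisance functions \cite{kennedy,liu}.

We show that the partially linear model behaves differently.
Even when every individual has an arbitrary bounded baseline and an arbitrary propensity score satisfying overlap, the CATE can be estimated uniformly consistently.
For Gaussian errors we determine the minimax risk, including its constant.
The rate does not require Gaussianity: it suffices that the errors are independent of the covariates and the treatment.
Moreover, a posterior that ignores the propensity score attains this rate.

Sections II and III describe the causal framework and the model.
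Section IV derives the estimator and the prior, and Section V states the theorems.
Section VI discusses earlier work, and Section VII concludes.
The proofs are in the appendices.

\section{Potential Outcomes Model and Treatment Effects}
Let $T\in\{0,1\}$ be the treatment, $Y^{(0)},Y^{(1)}$ the potential outcomes, and $Y=Y^{(T)}$ the observed outcome.
The covariates $X$ take values in an arbitrary space $\mathcal X$.
Define
\begin{align}
\theta(x)=\E[Y^{(1)}-Y^{(0)}\mid X=x],\qquad f(x)=\E[Y^{(0)}\mid X=x],\qquad g(x)=\Pr(T=1\mid X=x).
\end{align}
If the potential outcomes are independent of $T$ given $X$, then $\E[Y\mid X,T]=\theta(X)T+f(X)$.

Our procedures use $X$ only to evaluate candidates for $\theta$.
Coordinates of $X$ that do not modify the effect therefore need not be observed.
Thus the results also cover hidden confounders, provided that the assumptions below hold with these confounders included in $X$.

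\section{Partially Linear Model}
Unless stated otherwise, the covariates $x_1,\dots,x_n$ are distinct and non-random.
We write $\theta_i=\theta(x_i)$, and similarly for other functions.
The observations $D_n=(T_i,Y_i)_{i\le n}$ follow
\begin{align}
Y_i=\theta_iT_i+f_i+\varepsilon_i,\qquad T_i\sim\mathrm{Bernoulli}(g_i),\label{model}
\end{align}
where all the $T_i$ and $\varepsilon_i$ are independent and the $\varepsilon_i$ are identically distributed.
The following assumptions are in force throughout, with fixed known constants $A,B>0$ and $\eta\in(0,1/2)$.
\begin{description}
\item[(B)] $|f|\le B$, and $\theta$ belongs to a known class $\Theta$ of functions bounded by $A$.
\item[(O)] $\eta\le g\le1-\eta$.
\end{description}
Nothing else is assumed about $f$ and $g$, so there are two free nuisance parameters per individual.
We put $\kappa=\log\{(1-\eta)/\eta\}$, so that (O) reads $e^{-\kappa}\le g/(1-g)\le e^{\kappa}$.
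The loss is $\|\hat\theta-\theta\|_n^2=n^{-1}\sum_i(\hat\theta_i-\theta_i)^2$.

A \emph{$u$-net} is a set $\mathcal V\subseteq\Theta$ such that every $\theta\in\Theta$ has some $\vartheta\in\mathcal V$ with $\max_i|\theta_i-\vartheta_i|\le u$.
Let $H_n(u)$ be the logarithm of the size of a smallest $u$-net, maximized over $x_1,\dots,x_n$.

\section{Derivation of the Estimator and the Prior}
\subsection{An estimating function with the correct sign}
For an odd increasing function $S$ and a trial value $v$ of the effect, let
\begin{align}
\mu_i(v)=g_iS(f_i+\theta_i-v)-(1-g_i)S(f_i).\label{mu}
\end{align}
For example, $S(z)=2\sinh(tz)$ gives
\[
\mu_i(v)=e^{tf_i}\bigl\{g_ie^{t(\theta_i-v)}-(1-g_i)\bigr\}+e^{-tf_i}\bigl\{(1-g_i)-g_ie^{-t(\theta_i-v)}\bigr\}.
\]
This need not vanish at $v=\theta_i$.
However, once $|\theta_i-v|>\kappa/t$, both braces have the sign of $\theta_i-v$, whatever $f_i$ and $g_i$ are.
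Only the logarithmic derivative of $S$ matters here.

\begin{lem}\label{sign}
Let $S$ be odd, increasing and differentiable, with $S'\ge tS$ on $[0,B+\kappa/t]$ for some $t>0$.
Then $\mu_i(v)\ge0$ for $v\le\theta_i-\kappa/t$, and $\mu_i(v)\le0$ for $v\ge\theta_i+\kappa/t$.
\end{lem}

We want $t$ to be as large as possible while averages of $\mu_i$ remain estimable.
Under $\mathcal N(0,\sigma^2)$ errors, unbiased estimation of the hyperbolic sine permits only $t$ of order $\sqrt{\log n}$.
Polynomials permit more.
If $S$ is a polynomial and $Z\sim\mathcal N(0,1)$, the real polynomial $\tilde S(y)=\E S(y+\ii\sigma Z)$ satisfies $\E\tilde S(z+\varepsilon_i)=S(z)$.
Hence $(2T_i-1)\tilde S(Y_i-vT_i)$ has mean $\mu_i(v)$.
Its variance is governed by the degree of $S$, so we need a large logarithmic derivative per unit of degree.

\begin{lem}\label{poly}
For every $a\in(0,1/8)$ there is an odd real polynomial $q$, of some degree $D$, such that $q'(x)>0$ for $x\ne0$, the zero of $q$ at the origin has order $p\le2aD$, and
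\[
q'(x)/q(x)\ge(1-2a)\,\pi D/2\qquad(0<x\le1).
\]
\end{lem}

\subsection{The estimator for Gaussian errors}\label{est}
Fix $a$ and $q$ as in Lemma~\ref{poly}.
Let $m$ be the largest odd integer such that $L=mD\le(1-6a)\log n/\log\log n$.
Set
\begin{align}
S(z)=q\Bigl(\frac{z}{(1+a)B}\Bigr)^{m},\quad t=\frac{(1-2a)\pi L}{2(1+a)B},\quad u=\frac1{\log n},\quad r=\frac\kappa t+u,\quad\lambda=n^{-5a/2}.
\end{align}
Let $\psi_i(v)$ be $(2T_i-1)\tilde S(Y_i-vT_i)$ clipped to $[-n^{1-3a},n^{1-3a}]$.
\begin{enumerate}
\item Take a smallest $u$-net $\mathcal V$.
For $\vartheta,\vartheta'\in\mathcal V$, let $I(\vartheta,\vartheta')=\{i:\vartheta_i'-\vartheta_i>2r+u\}$.
\item Retain $\vartheta\in\mathcal V$ if, for every $\vartheta'\in\mathcal V$,
\begin{align}
\frac1n\sum_{i\in I(\vartheta,\vartheta')}\psi_i(\vartheta_i+r)\le\lambda
\qquad\text{and}\qquad
\frac1n\sum_{i\in I(\vartheta',\vartheta)}\psi_i(\vartheta_i-r)\ge-\lambda.\label{tests}
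\end{align}
\item Let $\hat\theta$ be the center of the smallest $\|\cdot\|_n$-ball containing the retained vectors.
If none is retained, let $\hat\theta=0$.
\end{enumerate}

\subsection{A prior that ignores the propensity score}\label{prior}
The next lemma approximates a fast exponential by slow oscillations.
It is used both for the prior and for unknown error distributions.

\begin{lem}\label{extra}
For $R,w>0$ there are $c_0,C>0$ with the following property.
For every large integer $L$ and $0<t\le c_0L$, there are $\omega_0,\dots,\omega_L\in\mathbb C$ such that, with $\xi_j=jw/L$,
\[
\sum_j|\omega_j|\le(CL)^L,\qquad\sup_{|z|\le R}\Bigl|e^{tz}-\sum_j\omega_je^{\ii\xi_jz}\Bigr|\le e^{-L}.
\]
\end{lem}

Let $R_0=A+B+1$.
Apply the lemma with $R=3R_0$, $w=1$, $L=\lfloor\log n/(10\log\log n)\rfloor$ and $t=c_0L$, and put
\[
h(z)=\sum_j(\re\omega_j)\,e^{\sigma^2\xi_j^2}\cos(\xi_jz).
\]
Given a partition of $\mathcal X$ into $K$ cells, let $\vartheta$ and $b$ be step functions whose $2K$ values are independent standard normal variables truncated to $[-R_0,R_0]$.
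Under the prior $\Pi$, the CATE is $\vartheta$ and the baseline at $x_i$ is $b_i+\zeta_i$.
The $\zeta_i$ are independent of $(\vartheta,b)$ and i.i.d.\ with density proportional to
\begin{align}
\exp\{-z^2/(2n^4)\}\,\{1-n^{-1/2}h(z)\},\label{nugget}
\end{align}
which is positive for large $n$.
As in \cite{horii}, the CATE and the baseline are independent a priori, the likelihood is the Gaussian likelihood of the outcomes given the treatments, and $g$ appears nowhere.

\section{Theoretical Analysis}
Each result uses some of the following assumptions, in addition to (B) and (O).
\begin{description}
\item[(N)] $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ with a fixed known $\sigma>0$.
\item[(I)] The distribution of $\varepsilon_i$ is unknown.
Its characteristic function satisfies $|\chi(\xi)|\ge1/2$ for $0\le\xi\le w$, where $w>0$ is known.
\item[(E)] $H_n(1/\log n)\le n^{o(1)}$.
\item[(C)] $\Theta$ contains all constant functions that are sufficiently close to zero.
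\item[(P)] The partition in Section~\ref{prior} has $K\le n^{1/4}$ cells, and every $\theta\in\Theta$ varies by at most $1/\log n$ on each cell.
\end{description}

Assumption (I) only fixes a scale: every tight family of distributions satisfies it for some $w$.
Assumption (E) holds, and (P) can be met, for H\"older balls of any positive smoothness in any fixed number of effect modifiers.
More generally, \cite{alon} gives
\begin{align}
H_n(u)=O\bigl((1+\mathrm{fat}_{u/8}(\Theta))\log^2(n/u)\bigr),\label{fat}
\end{align}
where $\mathrm{fat}$ is the fat-shattering dimension.
So (E) also holds for balls of an RKHS with a bounded kernel on any space, for which $\mathrm{fat}_u=O(u^{-2})$.
Assumption (C) is used only for lower bounds.

\begin{thm}\label{main}
Suppose that (N), (E) and (C) hold, and let
\[
\delta_n=\frac{2B\kappa}{\pi}\cdot\frac{\log\log n}{\log n}.
\]
Then
\begin{align}
\inf_{\hat\theta}\ \sup_{\theta,f,g}\ \E\|\hat\theta-\theta\|_n^2=(1+o(1))\,\delta_n^2.\label{sharp}
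\end{align}
For every $\epsilon>0$, if $a$ is small enough and $n$ is large, the estimator of Section~\ref{est} satisfies $\|\hat\theta-\theta\|_n\le(1+\epsilon)\delta_n$ with probability at least $1-n^{-2}$, for all $\theta,f,g$.
Formula \eqref{sharp} also holds for the squared $L_2(\mathbb P_X)$ loss when the covariates are i.i.d.\ from a nonatomic distribution $\mathbb P_X$, whether or not $\mathbb P_X$ is known.\footnote{For random covariates, all functions are measurable, and we assume as usual that $\Theta$ is regular enough for nets to be selected measurably.}
\end{thm}
\begin{proof}
See Appendices~\ref{appU} and~\ref{appL}.
\end{proof}

The leading term does not depend on $\sigma$, $\mathcal X$ or $\Theta$.
It is also unchanged by smoothness of the nuisance functions in high dimension.
Indeed, let $d\ge\log_2n$ and let the $x_i$ be vertices of $[0,1]^d$.
Any admissible values $f_i,g_i$ extend to multilinear functions that satisfy (B) and (O) and whose partial derivatives of order $k$ are bounded by $2^k\max(B,1)$.

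The theorem also gives a confidence ball, which can protect any other estimator, such as DML or the posterior mean of \cite{horii}.
With probability at least $1-n^{-2}$, projecting that estimator onto the ball does not increase its error and leaves an error of at most $2(1+\epsilon)\delta_n$.

The next theorem removes both Gaussianity and (E).

\begin{thm}\label{unknown}
Suppose that (I) holds.
There are $C$ and $N_0$, depending only on $A,B,\eta,w$, such that for every $u\in(0,1)$ with $N=n/(1+H_n(u))\ge N_0$, some estimator satisfies
\[
\sup_{\theta,f,g,\chi}\ \E\|\hat\theta-\theta\|_n^2\le C\Bigl(u+\frac{\log\log N}{\log N}\Bigr)^2 .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{appI}.
\end{proof}

Assumption (I) admits Gaussian errors.
Under (E) and (C), the minimax rate with an unknown error distribution is therefore again $\log\log n/\log n$.
By \eqref{fat}, uniform consistency holds whenever $\Theta$ has finite fat-shattering dimension at every scale.
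This is the condition that characterizes learnability in ordinary noisy regression \cite{blw}, where there is no confounding at all.

\begin{thm}\label{bayes}
Suppose that (N) and (P) hold.
For the prior of Section~\ref{prior}, there is a constant $C$ such that
\[
\sup_{\theta,f,g}\ \E\,\Pi\Bigl(\|\vartheta-\theta\|_n>C\,\frac{\log\log n}{\log n}\ \Bigm|\ D_n\Bigr)\to0 .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Finally, none of three ingredients can simply be dropped: nonlinearity of the estimator, independence of the errors, and the bound on $f$.

\begin{prop}\label{limits}
Start from (N) and (C).
The minimax risk is bounded below by a positive constant, independent of $n$, after any one of the following changes.
\begin{enumerate}
\item[(a)] The estimator must be affine in $(Y_i)$, with coefficients that may depend on all the covariates and treatments.
\item[(b)] The error distribution may depend on $T_i$, subject to having mean zero and the same variance, at most $\sigma^2+B^2$, in both groups.
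\item[(c)] No bound is imposed on $f$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{appP}.
\end{proof}

Case (a) includes the posterior mean under every Gaussian process prior with fixed hyperparameters.
Case (b) shows that the conditional moment restrictions of DML do not suffice.

\section{Related Works}
The Gaussian process treatment of \eqref{model} is due to \cite{horii} and is developed in \cite{hc}.
Those consistency theorems concern the joint density at a fixed smooth truth, whereas Theorem~\ref{bayes} concerns the CATE and is uniform over all bounded baselines.

Minimax rates for the CATE under H\"older conditions are obtained in \cite{kennedy}, for global losses in \cite{liu}, and under different conditions on the design in \cite{hou}.
The lower bounds of \cite{kennedy,liu} use binary outcomes, as does the impossibility argument of \cite{rr} presented in \cite[Section~2]{coda}.
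For such outcomes the error distribution changes with the mean, so there is no conflict with our results.
Jin, Mackey and Syrgkanis \cite{jin} study how the distribution of the treatment noise affects estimation in a partially linear model, given nuisance estimates of known accuracy.

For the partially linear model without smoothness, Ritov and Bickel \cite{rb} showed that no polynomial rate is attainable.
Ritov, Bickel, Gamst and Kleijn \cite[Section~3]{coda} argued, with a continuous regressor, that a Bayesian who uses independent priors may fail even to be consistent.
For a binary treatment, Theorem~\ref{main} identifies exactly what remains attainable, and Theorem~\ref{bayes} shows that suitable independent priors reach its order.

The closest earlier idea is that the extremes of the outcome distribution resist selection.
It underlies identification at infinity \cite{dm} and the large or infinite design sensitivities of \cite{rosenbaum,hp}.
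These works concern identification or the limiting power of tests, and they rely on light tails of the observed outcome.
Our results give the sharp minimax risk for a function-valued effect, and Theorem~\ref{unknown} covers errors as heavy-tailed as the Cauchy distribution.

Several of our tools are borrowed.
Hermite estimators and moment matching come from \cite{lns,cl}, and Meister \cite{meister} estimated supports from moments of noisy data.
Comparing candidates on the sets where they differ goes back to \cite{yatracos}.
Gassiat, Le Corff and Leh\'ericy \cite{gassiat} used analyticity to deconvolve an unknown noise in a multivariate problem.
The constant $\pi/2$ comes from the theory of weighted polynomials for the weight $e^{-|z|}$ \cite{ms,st}.
In particular, the proof of Lemma~\ref{poly} uses the Ullman distribution, and Lemma~\ref{range} is a form of the Mhaskar--Saff inequality, which we prove for completeness.

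\section{Conclusion}
In the partially linear model with a binary treatment, independent errors and overlap make the CATE uniformly estimable for an arbitrary bounded baseline.
We determined the exact asymptotic minimax risk for Gaussian errors.
We also showed that its order is attained with an unknown error distribution, and by a posterior that ignores the propensity score.

The rate is logarithmic, so the results describe what is possible in principle and do not replace smoothness assumptions at moderate sample sizes.
The estimators search over a net, and the prior depends on $n$.
Efficient computation, a prior that does not depend on $n$, and the exact constant under (I) remain open.

\appendices

\section{Proofs of Lemmas \ref{sign}--\ref{extra}}
In all the appendices, constants $c,C$ and $o(1)$ terms are uniform in the design and in the unknown parameters.

\begin{proof}[Proof of Lemma~\ref{sign}]
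Since $S$ is odd and increasing, it suffices to show that $gS(z+\kappa/t)\ge(1-g)S(z)$ for $|z|\le B$ and $g\in[\eta,1-\eta]$.
If $z\ge0$, then $S(z+\kappa/t)\ge e^\kappa S(z)$ and $ge^\kappa\ge1-g$.
If $z+\kappa/t\le0$, then $|S(z)|\ge e^\kappa|S(z+\kappa/t)|$ and $(1-g)e^\kappa\ge g$.
In the remaining case, $S(z)\le0\le S(z+\kappa/t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{poly}]
Let $\nu$ be the distribution of $U\cos(\pi V)$, where $U,V$ are independent and uniform on $(0,1)$.
For real $z>1$,
\[
\int\frac{\dd\nu(y)}{z-y}=\int_0^1\frac{\dd u}{\sqrt{z^2-u^2}}=\arcsin\frac1z .
\]
By analytic continuation, the outer expressions agree for all $z\in\mathbb C\setminus[-1,1]$.
As $\nu$ is symmetric, partial fractions give, for $s>0$ and $x\ge0$,
\[
\Phi_s(x):=\int\re\frac{x^2}{x^2-(y+\ii s)^2}\,\dd\nu(y)=x\re\arcsin\frac1{x+\ii s}.
\]
The identity $\re\arcsin z=\arcsin\{(|z+1|-|z-1|)/2\}$ shows that $0\le\Phi_s(x)\le\pi x/2$.
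It also shows that $\Phi_s(x)\to\pi x/2$ uniformly on $[0,1]$ as $s\to0$.
Fix $s$ so that the difference is at most $a/4$ on $[0,1]$.

The integrand defining $\Phi_s$ is continuous in $(x,y)$ on the compact set $[0,\infty]\times[-1,1]$.
Hence, for large $J$, its average $\bar\Phi(x)$ over equally spaced quantiles $y_1,\dots,y_J$ of $\nu$ is within $a/4$ of $\Phi_s(x)$ for all $x\ge0$.
For large $J$ we can also choose an odd $p$ with $a\le p/D\le2a$, where $D=p+4J$.
Define, for real $x$,
\[
q(x)=x^p\prod_{j=1}^J\bigl|x^2-(y_j+\ii s)^2\bigr|^2 .
\]
This is an odd polynomial of degree $D$ whose only real zero is the origin.
For $x>0$,
\[
\frac{xq'(x)}{Dq(x)}=\frac pD+\Bigl(1-\frac pD\Bigr)\bar\Phi(x).
\]
The right side is at least $3a/4$ for all $x>0$, and at least $a/2+(1-2a)\pi x/2$ for $x\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{extra}]
Interpolate the entire function $\xi\mapsto e^{\ii\xi z}$ at $\xi_0,\dots,\xi_L$ and evaluate at $\xi=-\ii t$.
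The Lagrange weights $\omega_j$ do not depend on $z$, and
\[
\sum_j|\omega_j|\le\sum_j\frac{(t+w)^L(L/w)^L}{j!\,(L-j)!}\le\Bigl(\frac{2e(t+w)}w\Bigr)^L .
\]
On the convex hull of the nodes and $-\ii t$, the derivative of order $L+1$ is at most $R^{L+1}e^{Rt}$ in modulus.
By the Hermite--Genocchi formula, the interpolation error is at most
\[
\frac{\{R(t+w)\}^{L+1}e^{Rt}}{(L+1)!}\le\{eR(c_0+w/L)\}^{L+1}e^{Rc_0L}.
\]
This is at most $e^{-L}$ when $c_0$ is small and $L$ is large.
\end{proof}

\section{Proof of Theorem \ref{main}: Upper Bound}\label{appU}
We use the notation of Section~\ref{est}.
Note that $L^L\le n^{1-6a}$, and that $C^L=n^{o(1)}$ for every constant $C$.
For large $n$ we have $\kappa/t\le aB$, so $S$ satisfies the conditions of Lemma~\ref{sign}.
The means of the unclipped terms in \eqref{tests} involve $S$ only on $[-R,R]$, where $R=2A+B+1$.

\emph{Step 1: two bounds on $S$.}
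The functions $q(x)/x^p$ and $q'(x)/x^{p-1}$ are continuous and positive.
Hence $S'(z)\ge C^{-L}|z|^{pm-1}$ on $[-R,R]$.
At least half of any interval of length $u$ lies in $\{|z|\ge u/4\}$, and $pm\le2aL$.
Therefore, whenever $[z,z+u]\subseteq[-R,R]$,
\begin{align}
S(z+u)-S(z)\ge C^{-L}(u/4)^{pm}\ge n^{-2a-o(1)}.\label{gap}
\end{align}
Let $\mathrm{He}_j$ be the Hermite polynomials, which are orthogonal under $\mathcal N(0,1)$ with squared norms $j!$.
We have $\tilde S(z+\sigma Z)=\sum_j\sigma^jS^{(j)}(z)\mathrm{He}_j(Z)/j!$.
Cauchy's inequality gives $|S^{(j)}(z)|\le j!\,C^L$ for $|z|\le R$.
Thus
\begin{align}
\E\tilde S(z+\varepsilon_i)^2=\sum_{j\le L}\frac{\sigma^{2j}S^{(j)}(z)^2}{j!}\le C^LL!\le n^{1-6a+o(1)}.\label{var}
\end{align}

\emph{Step 2: concentration.}
By \eqref{var}, clipping changes the mean of each term in \eqref{tests} by at most $n^{-3a+o(1)}\le\lambda/2$.
By Bernstein's inequality, each average in \eqref{tests} is within $\lambda$ of the corresponding average of the $\mu_i$, except with probability
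\[
2\exp\Bigl(-\frac{cn\lambda^2}{n^{1-6a+o(1)}+n^{1-3a}\lambda}\Bigr)\le2\exp(-c'n^{a/2}).
\]
There are at most $2e^{2H_n(u)}$ averages.
By (E), all these approximations hold together with probability at least $1-n^{-2}$ for large $n$.
We work on this event.

\emph{Step 3: the retained vectors.}
A net point $\vartheta^0$ within $u$ of $\theta$ satisfies $\vartheta_i^0+r\ge\theta_i+\kappa/t$ and $\vartheta_i^0-r\le\theta_i-\kappa/t$.
By Lemma~\ref{sign}, it is retained.
If $\vartheta$ and $\vartheta'$ are both retained, then
\[
\frac1n\sum_{i\in I(\vartheta,\vartheta')}\{\mu_i(\vartheta_i+r)-\mu_i(\vartheta_i'-r)\}\le4\lambda .
\]
By \eqref{mu} and \eqref{gap}, each summand is at least $\eta n^{-2a-o(1)}$.
For large $n$, every retained pair therefore satisfies
\begin{align}
|I(\vartheta,\vartheta')|/n\le n^{-a/3}.\label{pairs}
\end{align}

\emph{Step 4: the center.}
The center of the smallest Euclidean ball containing a finite set is a convex combination of points of the set on the boundary of the ball.
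So there is a probability distribution $Q$ on the retained vectors for which the squared radius equals $n^{-1}\sum_i\mathrm{Var}_Q(\vartheta_i)$.
Let $\rho_i=(Q\otimes Q)(\vartheta_i'-\vartheta_i>2r+u)$.
Then $\rho_i<1$, and \eqref{pairs} gives $n^{-1}\sum_i\rho_i\le n^{-a/3}$.

Let $l_i$ be the smallest number with $Q(\vartheta_i\le l_i)>\sqrt{\rho_i}$.
Then $Q(\vartheta_i<l_i)\le\sqrt{\rho_i}$.
Also $Q(\vartheta_i\le l_i)\,Q(\vartheta_i>l_i+2r+u)\le\rho_i$.
Hence $\vartheta_i$ lies outside $[l_i,l_i+2r+u]$ with $Q$-probability at most $2\sqrt{\rho_i}$.
Taking the second moment about the midpoint of this interval gives
\[
\mathrm{Var}_Q(\vartheta_i)\le(r+u/2)^2+C\sqrt{\rho_i}.
\]
By Jensen's inequality, the radius is at most $r+u/2+Cn^{-a/12}$.
The ball contains $\vartheta^0$, so
\[
\|\hat\theta-\theta\|_n\le\frac\kappa t+\frac{5u}2+Cn^{-a/12}=\frac{1+a+o(1)}{(1-2a)(1-6a)}\,\delta_n .
\]
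The loss never exceeds $4A^2$, and $a$ is arbitrary.
This proves the upper bounds for a fixed design.

\emph{Random covariates.}
Let $n'=\lfloor n/2\rfloor$ and form two lists of $n'$ covariates.
The first consists of $X_1,\dots,X_{n'}$.
The second consists of $n'-1$ further sample covariates and the point $x$ at which the estimate is wanted.
Choose the net on the union of the lists, as a symmetric function of the $2n'$ points.
Carry out the tests on the first list, compute the center in the empirical norm of the second, and let $\hat\theta(x)$ be its coordinate at $x$.

Take $x\sim\mathbb P_X$ independently of the data.
Steps 1--3 hold conditionally on the covariates.
Swapping corresponding entries of the two lists preserves their joint distribution and the net.
By Hoeffding's inequality and (E), with probability at least $1-n^{-2}$, the proportions of the two lists on which $\vartheta'-\vartheta>2r+u$ differ by at most $n^{-1/3}$ for all pairs in the net.
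Step 4 therefore applies to the second list.
Its entries are exchangeable, so the expected empirical loss on it equals $\E\int(\hat\theta-\theta)^2\dd\mathbb P_X$.
\qed

\section{Proof of Theorem \ref{main}: Lower Bound}\label{appL}
Shifting a Laplace density changes it by a bounded factor, so such a shift can be imitated by selection that satisfies (O).
We show that the density can be cut off at $\pm B$ without changing its first $L$ moments.

\begin{lem}\label{range}
Fix $a>0$ and $0<B_0<B_1$, and let $t=(1+a)\pi L/(2B_0)$.
There are $\epsilon_L\to0$ such that every polynomial $P$ of degree at most $L$ satisfies
\[
\int_{|z|>B_1}|P(z)|e^{-t|z|}\dd z\le\epsilon_L\int_{|z|\le B_0}|P(z)|e^{-t|z|}\dd z .
\]
\end{lem}
\begin{proof}
By scaling, take $B_0=1$.
Let $M=\max_{|z|\le1}|P(z)|e^{-t|z|}$, where $z$ is real.
The function $\log|P(z)|-L\log|z+\sqrt{z^2-1}|$ is subharmonic outside $[-1,1]$, including at infinity.
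Its boundary value at $y\in[-1,1]$ is at most $\log M+t|y|$.
For $z=\cosh v>1$, the harmonic measure of $[-1,1]$ at $z$ has density $\sqrt{z^2-1}/\{\pi(z-y)\sqrt{1-y^2}\}$.
The integral of $|y|$ against this density is
\[
\frac{2z\sqrt{z^2-1}}\pi\int_0^1\frac{\dd s}{z^2-1+s^2}=z-\frac2\pi\cosh v\,\arctan(\sinh v)\le z-\frac{2v}\pi,
\]
because $\arctan(\sinh v)=\int_0^v\dd s/\cosh s\ge v/\cosh v$.
The maximum principle and symmetry now give, for real $|z|=\cosh v>1$,
\[
|P(z)|e^{-t|z|}\le Me^{-(2t/\pi-L)v}=Me^{-aLv}\le M|z|^{-aL}.
\]

On any interval $J$, expansion in Legendre polynomials gives $\max_J|P|^2\le(L+1)^2|J|^{-1}\int_J|P|^2$.
Hence $\max_J|P|\le(L+1)^2|J|^{-1}\int_J|P|$.
Take $J\subseteq[-1,1]$ of length $1/t$ containing a point where $M$ is attained.
Then $M\le et(L+1)^2\int_{-1}^1|P|e^{-t|z|}\dd z$.
Since $\int_{|z|>B_1}|z|^{-aL}\dd z$ is exponentially small in $L$, the lemma follows.
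\end{proof}

Fix $a\in(0,1)$ and put
\[
L=\Bigl\lceil\frac{(1+a)\log n}{\log\log n}\Bigr\rceil,\quad B_0=\frac B{1+a},\quad B_1=\frac{B_0+B}2,\quad t=\frac{(1+a)\pi L}{2B_0},\quad\delta=\frac{(1-a)\kappa}t .
\]
Let $\ell(z)=(t/2)e^{-t|z|}$ and $s\in\{0,\delta,-\delta\}$.
For large $n$ we have $\delta\le B-B_1$.
Applied to translates, Lemma~\ref{range} then gives
\[
\Bigl|\int_{|z|>B}P(z)\ell(z+s)\dd z\Bigr|\le\epsilon_L\int_{-B}^B|P(z)|\ell(z+s)\dd z\qquad(\deg P\le L).
\]
By the Hahn--Banach theorem, the linear functional on the left can be written as $\int_{-B}^BP(z)k_s(z)\ell(z+s)\dd z$ with $|k_s|\le\epsilon_L$.
Thus
\[
p_s(z)=\{1+k_s(z)\}\,\ell(z+s)\,\mathbf 1\{|z|\le B\}
\]
is a probability density with the same first $L$ moments as $\ell(\cdot+s)$.

For $s=\pm\delta$, define a prior as follows.
Let $\theta\equiv s$, draw the $f_i$ independently from $(p_0+p_s)/2$, and set $g_i=p_s(f_i)/\{p_0(f_i)+p_s(f_i)\}$.
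For large $n$, (B) holds by (C), and (O) holds because $|\log(p_s/p_0)|\le t\delta+o(1)\le\kappa$.

Under this prior the observations are i.i.d.\ and $T_i$ is a fair coin.
Given $T_i=0$, the variable $Y_i-\varepsilon_i$ has density $p_0$ for both values of $s$.
Given $T_i=1$, it lies in $[-2B,2B]$ and has the first $L$ moments of $\ell$.
In particular, it has mean zero.
Let $m_{s,j}$ denote its $j$th moment, and let $\phi_\sigma$ be the density of $\varepsilon_i$.
The density of $Y_i$ given $T_i=1$ is
\[
\phi_\sigma(y)\sum_{j\ge0}\frac{m_{s,j}}{\sigma^jj!}\,\mathrm{He}_j(y/\sigma).
\]
By Jensen's inequality, it is at least $e^{-2B^2/\sigma^2}\phi_\sigma(y)$.
The chi-square divergence between the two distributions of one observation is therefore at most
\[
e^{2B^2/\sigma^2}\sum_{j>L}\frac{(m_{\delta,j}-m_{-\delta,j})^2}{\sigma^{2j}j!}\le\frac{C^L}{L!}=n^{-1-a+o(1)}.
\]
So the total variation distance between the two distributions of $D_n$ tends to zero.
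Since $\|\hat\theta-\delta\|_n^2+\|\hat\theta+\delta\|_n^2\ge2\delta^2$, every estimator has maximum risk at least $(1-o(1))\delta^2$.
Finally, $\delta/\delta_n\to(1-a)(1+a)^{-3}$, and $a$ is arbitrary.

For a nonatomic $\mathbb P_X$, divide $\mathcal X$ into $n^3$ cells of equal probability and draw one pair $(f,g)$ independently for each cell.
With probability at least $1-1/n$, no two covariates share a cell, and the same argument applies.
\qed

\section{Proof of Theorem \ref{unknown}}\label{appI}
Apply Lemma~\ref{extra} with $R=2A+2B$, the value $w$ in (I), $L=\lfloor\log N/(10\log\log N)\rfloor$ and $t=L\min\{c_0,1/(4B)\}$.
For large $N$ we have $\sum_j|\omega_j|\le N^{1/9}$.
Let $\mathcal V$ be a smallest $u$-net, and put
\[
\Delta=\frac{2\kappa+\log2}t+2u,\qquad I(\vartheta,\vartheta')=\{i:\vartheta_i'-\vartheta_i>\Delta\}.
\]
For $\vartheta,\vartheta'\in\mathcal V$, $k\in\{0,1\}$ and $0\le j\le L$, compute
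\begin{align}
\frac1n\sum_{i\in I(\vartheta,\vartheta')}\mathbf 1\{T_i=k\}\,e^{\ii\xi_j(Y_i-k\vartheta_i)}.\label{ecf}
\end{align}
Call a parameter $(\theta',f',g',\chi')$ satisfying (B), (O) and (I) \emph{feasible} if every statistic \eqref{ecf} is within $N^{-1/3}$ of its expectation under that parameter.
The estimator is the component $\theta'$ of any feasible parameter, or zero if there is none.
By Hoeffding's inequality, for large $N$ the true parameter fails to be feasible with probability at most
\[
8(L+1)\exp\{2H_n(u)-(1+H_n(u))N^{1/3}/4\}\le1/N .
\]

Suppose that the true parameter and $(\theta',f',g',\chi')$ are both feasible.
Choose net points $\vartheta,\vartheta'$ within $u$ of $\theta,\theta'$, and let $I=I(\vartheta,\vartheta')$.
For complex $z$, define
\[
M_0(z)=\frac1n\sum_{i\in I}(1-g_i)e^{zf_i},\qquad M_1(z)=\frac1n\sum_{i\in I}g_ie^{z(f_i+\theta_i-\vartheta_i)}.
\]
Define $M_0',M_1'$ in the same way from $(\theta',f',g')$, keeping $\vartheta$ and $I$ unchanged.
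The two expectations of \eqref{ecf} are $\chi(\xi_j)M_k(\ii\xi_j)$ and $\chi'(\xi_j)M_k'(\ii\xi_j)$.
They have modulus at most one and differ by at most $2N^{-1/3}$.

Cross-multiplication now removes the error distributions.
With $F=M_1'M_0-M_1M_0'$, we get $|\chi(\xi_j)\chi'(\xi_j)F(\ii\xi_j)|\le4N^{-1/3}$.
By (I), $|F(\ii\xi_j)|\le16N^{-1/3}$.
The function $F$ is the Laplace transform of a signed measure on $[-R,R]$ with total variation at most two.
Integrating the approximation in Lemma~\ref{extra} against this measure gives
\begin{align}
|F(t)|\le16N^{-2/9}+2e^{-L}\le3e^{-L}.\label{Fsmall}
\end{align}

On $I$ we have $\theta_i-\vartheta_i\le u$ and $\theta_i'-\vartheta_i\ge\Delta-u$.
By (O),
\[
M_1(t)\le e^{\kappa+tu}M_0(t),\qquad M_1'(t)\ge e^{-\kappa+t(\Delta-u)}M_0'(t)=2e^{\kappa+tu}M_0'(t).
\]
Hence
\[
F(t)\ge M_0(t)M_0'(t)\ge(\eta|I|/n)^2e^{-2tB}\ge(\eta|I|/n)^2e^{-L/2}.
\]
Together with \eqref{Fsmall}, this gives $|I|/n\le Ce^{-L/4}$.
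Exchanging the two parameters gives the same bound for $I(\vartheta',\vartheta)$.
Consequently,
\[
\|\theta'-\theta\|_n^2\le(\Delta+2u)^2+Ce^{-L/4}\le C(u+1/L)^2 .
\]
The event that the true parameter is infeasible adds at most $4A^2/N$ to the risk.
\qed

\section{Proof of Theorem \ref{bayes}}\label{appB}
We use the notation of Section~\ref{prior}.
Let $h_1=h*\phi_\sigma$.
For large $n$, the functions $h$, $h_1$ and the derivative of $h_1$ are bounded by $n^{1/9}$.
Each convolution with $\phi_\sigma$ multiplies $\cos(\xi z)$ by $e^{-\sigma^2\xi^2/2}$.
Applying Lemma~\ref{extra} at $z$ and $-z$ and taking real parts, we obtain
\begin{align}
|\E h_1(z+\varepsilon_i)-\cosh(tz)|\le e^{-L}\qquad(|z|\le3R_0).\label{cosh}
\end{align}

\emph{Step 1: the marginal likelihood.}
Put $W_i=Y_i-\vartheta_iT_i-b_i$.
With probability tending to one, $|W_i|\le n$ for all $i$ and all $(\vartheta,b)$ in the support of the prior.
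Integrating $\zeta_i$ out with \eqref{nugget}, observation $i$ contributes a factor proportional to $1-n^{-1/2}h_1(W_i)+O(n^{-2})$.
Up to an additive constant, the marginal log likelihood of $(\vartheta,b)$ is thus
\[
-\sqrt n\,\Bigl\{\frac1n\sum_ih_1(W_i)+O(n^{-5/18})\Bigr\}.
\]
For fixed $(\vartheta,b)$, Hoeffding's inequality shows that the average is within $n^{-1/4}$ of its expectation, except with probability $2\exp(-n^{5/18}/2)$.
A grid of mesh $1/n$ in $[-R_0,R_0]^{2K}$ has at most $(Cn)^{2K}$ points, and $K\le n^{1/4}$.
A union bound and the Lipschitz bound on $h_1$ make the approximation uniform.
By \eqref{cosh}, with probability tending to one the marginal log likelihood is uniformly $\mathrm{const}-\sqrt n\,\{J(\vartheta,b)+o(1)\}$, where
\[
J(\vartheta,b)=\frac1n\sum_i\bigl[(1-g_i)\cosh\{t(f_i-b_i)\}+g_i\cosh\{t(f_i+\theta_i-b_i-\vartheta_i)\}\bigr].
\]

\emph{Step 2: the minimizer of $J$.}
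On each cell that contains observations, the unconstrained minimizer among step functions is given by
\[
b^*=\frac1{2t}\log\frac{\sum(1-g_i)e^{tf_i}}{\sum(1-g_i)e^{-tf_i}},\qquad
b^*+\vartheta^*=\frac1{2t}\log\frac{\sum g_ie^{t(f_i+\theta_i)}}{\sum g_ie^{-t(f_i+\theta_i)}},
\]
where the sums run over the cell.
On the other cells, set $b^*=\vartheta^*=0$.
We have $|b^*|\le B$.
By (O), $\min\theta_i-\kappa/t\le\vartheta^*\le\max\theta_i+\kappa/t$ on each nonempty cell.
So, for large $n$, all coordinates of $(\vartheta^*,b^*)$ are at most $R_0-1/2$ in absolute value.
By (P),
\begin{align}
\|\vartheta^*-\theta\|_n\le\kappa/t+1/\log n.\label{star}
\end{align}

\emph{Step 3: contraction.}
Write $J^*=J(\vartheta^*,b^*)$.
Since $\cosh''\ge1$,
\[
J(\vartheta,b)-J^*\ge\frac{\eta t^2}2\bigl(\|b-b^*\|_n^2+\|b+\vartheta-b^*-\vartheta^*\|_n^2\bigr)\ge\frac{\eta t^2}4\|\vartheta-\vartheta^*\|_n^2 .
\]
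The set on which all $2K$ coordinates are within $1/n$ of $(\vartheta^*,b^*)$ has prior mass at least $(c/n)^{2K}$.
On this set, $J-J^*\le Cte^{3R_0t}/n=o(1)$.
Bayes' formula therefore gives, on the event of Step 1,
\[
\Pi(\|\vartheta-\vartheta^*\|_n>1/t\mid D_n)\le(n/c)^{2K}\exp\{-\sqrt n\,(\eta/4-o(1))\}\to0 .
\]
Together with \eqref{star} and $t\asymp\log n/\log\log n$, this proves the theorem.
\qed

\section{Proof of Proposition \ref{limits}}\label{appP}
Fix $s\in(0,B]$ so small that $\Theta$ contains the constants in $[-2s,2s]$, and let $\beta=s(1-2\eta)$.
In a first model, $\theta\equiv0$ and the pairs $(f_i,g_i)$ are drawn independently and uniformly from $\{(s,1-\eta),(-s,\eta)\}$.
In a second model, $\theta\equiv2\beta$, $f\equiv-\beta$ and $g\equiv1/2$.
In both, the $T_i$ are independent fair coins and $\E[Y_i\mid T_1,\dots,T_n]=\beta(2T_i-1)$.

For (a), an affine estimator has the same conditional mean given the treatments in the two models.
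By Jensen's inequality, the average of its two risks is at least $\beta^2$.

For (b), give the error in the second model the conditional distribution, given $T_i$, that $Y_i-\beta(2T_i-1)$ has in the first.
It has mean zero and variance $\sigma^2+s^2-\beta^2$ in both groups.
The two distributions of $D_n$ now coincide, so the minimax risk is at least $\beta^2$.

For (c), use the two priors of Appendix~\ref{appL} with $\delta=s$, $t=\kappa/s$ and the untruncated densities $p_0=\ell$, $p_{\pm s}=\ell(\cdot\pm s)$.
Assumption (O) holds and the two distributions of $D_n$ coincide, so the minimax risk is at least $s^2$.
\qed

\end{document}
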